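# A Short Proof of the $O(\epsilon^{-2/3})$ Rate of Newton-MinMax for Convex-Concave Problems with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Lin, Mertikopoulos and Jordan on the Newton-MinMax method. For an unconstrained convex-concave problem with a Lipschitz Hessian and a saddle point, the theorem says that the iterates stay bounded and that the gap of their weighted average is $O(T^{-3/2})$ after $T$ iterations. The usual route bounds the sum of the squared step lengths and then derives a lower bound on the sum of the step sizes from Hölder's inequality or the power mean inequality. We show that this stage can be removed: once Jensen's inequality has been applied, the rate can be read off the smallest term of a single sum. The algorithm is unchanged, the constant improves from $15\sqrt3$ to $15$, and the bound holds against every comparison point. The same proof covers the inexact method under its original accuracy conditions.

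## 1 Introduction

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex in its first argument and concave in its second, with a $\rho$-Lipschitz Hessian. This paper concerns the problem

$$\min_{x\in\mathbb R^m}\ \max_{y\in\mathbb R^n}\ f(x,y),\tag{1.1}$$

which we assume has a saddle point $z^\star=(x^\star,y^\star)$.

Many algorithms for Eq. (1.1) descend from the extragradient method [Korpelevich, 1976], whose averaged iterates attain accuracy $\epsilon$ in $O(\epsilon^{-1})$ steps on smooth problems over compact sets [Nemirovski, 2004]. Solodov and Svaiter [1999] isolated the relative-error condition behind such schemes in their hybrid proximal extragradient (HPE) framework. Monteiro and Svaiter [2012] combined it with Newton steps and a large-step condition, obtaining $O(\epsilon^{-2/3})$ iterations with a search inside each one. Adil et al. [2022] and Lin and Jordan [2022] removed the search by regularizing the Newton step.

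Newton-MinMax [Lin et al., 2022] is a search-free method of this kind. As in Huang et al. [2020], its subproblem gives each player a separate cubic penalty. Theorem 3.1 of Lin et al. [2022] states that its iterates are bounded and that its output has gap at most $15\sqrt3\,\rho\|z_0-z^\star\|^3/T^{3/2}$. Their Theorem 4.1 extends the rate to inexact Hessians and inexact subproblem solutions. Faster methods have since been found [e.g., Chen et al., 2025], so our subject is the proof and not the optimality of the rate.

The shortest proofs of this rate that we know are those of Adil et al. [2022, Theorem 3.3] and Huang and Zhang [2022, Theorem 3.1], for closely related methods with one joint penalty. They follow the same plan as Lin et al. [2022] and its revision [Lin et al., 2026]. With $\lambda_k$ denoting the step sizes and $r_k$ the lengths of the Newton steps, the plan is to:

1. prove a descent inequality, and deduce that the gap is $O(1/\sum_k\lambda_k)$;
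2. use the inequality again, at a solution, to bound $\sum_k r_k^2$;
3. convert that bound into $\sum_k\lambda_k=\Omega(T^{3/2})$ by Hölder's inequality or the power mean inequality.

This suggests the following question:

> **Can the rate of the averaged iterate be obtained without estimating the sum of the step sizes?**

It can. Let $G$ be the gap of the output and $D=\|z_0-z^\star\|$. The descent inequality and Jensen's inequality give

$$\sum_{k=0}^{T-1}\Big(2\lambda_{k+1}G+\tfrac14r_k^2\Big)\le D^2 .$$

The same number $G$ occurs in every term, so one term is enough to bound it. The smallest term has $\lambda_{k+1}G=O(1/T)$ and $r_k=O(1/\sqrt T)$. The algorithm keeps $\lambda_{k+1}r_k$ bounded below, so multiplying these two estimates gives $G=O(T^{-3/2})$. This replaces stages 2 and 3. We also shorten stage 1 for Newton-MinMax by treating the difference between the separate and the joint penalties as one more error term, which a triangle inequality absorbs.

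Several ingredients are borrowed. The passage from a relative-error bound to a descent inequality is the HPE computation of Solodov and Svaiter [1999]; see Zhang et al. [2026, Lemma 4.4] for a recent instance. An analogue of the displayed sum appears in Huang and Zhang [2022, Eq. (19)], who then proceed through stages 2 and 3. Selecting the smallest term is the standard way to prove *best-iterate* bounds [Monteiro and Svaiter, 2010, 2012]. Nesterov [2023, Theorem 1 and Lemma 6] is also close in spirit: for a different step-size rule, he keeps both kinds of terms in one inequality and gives a scalar lemma that balances two competing powers. What we add is the use of a single term to bound the gap of the *averaged* iterate, which we have not seen elsewhere, and the treatment of the separate penalties.

**Notation and Organization.** Points are written $z=(x,y)$, and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. Section 2 lists the assumptions and two elementary facts. Section 3 recalls the exact algorithm and proves the main theorem. Section 4 treats the inexact algorithm. No proof relies on a cited result.

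## 2 Preliminaries

We work under the hypotheses of Lin et al. [2022].

**Assumption 2.1** *The function $f(x,y)$ is convex in $x$ and concave in $y$. It has a saddle point $z^\star$, meaning that $f(x^\star,y)\le f(x^\star,y^\star)\le f(x,y^\star)$ for all $x,y$.*

**Assumption 2.2** *The function $f$ is twice differentiable, and $\|\nabla^2f(z)-\nabla^2f(z')\|\le\rho\|z-z'\|$ for some $\rho>0$ and all $z,z'$.*

**Definition 2.3** *The gap of $z'$ against a comparison point $z$ is $G(z';z)=f(x',y)-f(x,y')$. We set $\mathrm{GAP}(z')=G(z';z^\star)$ and call $z'$ an $\epsilon$-saddle point if $\mathrm{GAP}(z')\le\epsilon$.*

By Assumption 2.1, $G(z';z)$ is convex in $z'$ and concave in $z$, and $\mathrm{GAP}\ge0$. Let $J=\mathrm{diag}(I_m,-I_n)$, an orthogonal matrix, and let

$$F(z)=J\nabla f(z)=\big(\nabla_xf(z),\,-\nabla_yf(z)\big).$$

The next lemma records two textbook facts.

**Lemma 2.4** *Under Assumptions 2.1 and 2.2, for all $z,z',h\in\mathbb R^{m+n}$,*

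*(a) $G(z';z)\le(z'-z)^\top F(z')$;*

*(b) $\|F(z+h)-F(z)-J\nabla^2f(z)h\|\le\frac\rho2\|h\|^2$.*

*Proof.* For (a), add the gradient inequalities

$$f(x',y')-f(x,y')\le(x'-x)^\top\nabla_xf(z'),\qquad f(x',y)-f(x',y')\le(y-y')^\top\nabla_yf(z').$$

The vector in (b) equals $J\int_0^1\big(\nabla^2f(z+sh)-\nabla^2f(z)\big)h\,ds$, and the integrand has norm at most $\rho s\|h\|^2$. $\square$

## 3 Conceptual Algorithm and Convergence Analysis

We first recall the method with exact Hessians and exact subproblem solutions, and then prove its guarantee.

### 3.1 Algorithmic scheme

Given a point $\hat z_k$ and a symmetric matrix $H_k$, define for $\Delta z=(\Delta x,\Delta y)$ the model

$$m_k(\Delta z)=\Delta z^\top\nabla f(\hat z_k)+\tfrac12\Delta z^\top H_k\Delta z+2\rho\|\Delta x\|^3-2\rho\|\Delta y\|^3 .$$

> **Algorithm 1** Newton-MinMax$(z_0,\rho,T)$ [Lin et al., 2022]
>
> Set $\hat z_0=z_0$. For $k=0,\dots,T-1$:
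>
> **Step 1.** Stop if $z_k$ is a saddle point of $f$.
>
> **Step 2.** With $H_k=\nabla^2f(\hat z_k)$, find a saddle point $\Delta z_k$ of $m_k$. Write $r_k=\|\Delta z_k\|$.
>
> **Step 3.** Choose $\lambda_{k+1}$ with $\frac1{15}\le\lambda_{k+1}\rho\,r_k\le\frac1{13}$.
>
> **Step 4.** Set $z_{k+1}=\hat z_k+\Delta z_k$.
>
> **Step 5.** Set $\hat z_{k+1}=\hat z_k-\lambda_{k+1}F(z_{k+1})$.
>
> **Output:** $\bar z_T=\sum_{k=1}^T\lambda_kz_k\big/\sum_{k=1}^T\lambda_k$.

Put $B(\Delta z)=(\|\Delta x\|\Delta x,\ \|\Delta y\|\Delta y)$. Differentiating the model gives

$$J\nabla m_k(\Delta z)=F(\hat z_k)+JH_k\Delta z+6\rho B(\Delta z).\tag{3.1}$$

This vector vanishes at $\Delta z_k$. Lemma 2.4(b) therefore yields

$$\|F(z_{k+1})+6\rho B(\Delta z_k)\|\le\rho\,r_k^2,\tag{3.2}$$

with a factor of two to spare. This is all that the analysis needs from Step 2.

If $r_k=0$, then $F(\hat z_k)=0$, so $\hat z_k$ is a saddle point and we stop there. A run that stops early has solved the problem exactly, so the statements below concern runs that complete $T\ge1$ iterations.

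### 3.2 Convergence analysis

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, the iterates of Algorithm 1 satisfy $\|\hat z_k-z^\star\|\le\|z_0-z^\star\|$ and $\|z_k-z^\star\|\le3\|z_0-z^\star\|$ for $0\le k\le T$. Moreover,*

$$G(\bar z_T;z)\le\frac{15\rho\|z_0-z\|^3}{T^{3/2}}\qquad\text{for every }z\in\mathbb R^{m+n}.\tag{3.3}$$

*In particular, $\mathrm{GAP}(\bar z_T)\le15\rho\|z_0-z^\star\|^3/T^{3/2}$, and $\bar z_T$ is an $\epsilon$-saddle point once $T\ge(15\rho/\epsilon)^{2/3}\|z_0-z^\star\|^2$.*

**Remark 3.2** *Theorem 3.1 of Lin et al. [2022] consists of boundedness and the case $z=z^\star$ of Eq. (3.3), with $15\sqrt3$ in place of $15$.*

The proof uses one descent inequality.

**Lemma 3.3** *Under Assumptions 2.1 and 2.2, suppose that iteration $k$ follows Steps 3–5 and satisfies Eq. (3.2). Then, for every $z$,*

$$2\lambda_{k+1}G(z_{k+1};z)+\tfrac14r_k^2\le\|\hat z_k-z\|^2-\|\hat z_{k+1}-z\|^2.\tag{3.4}$$

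*Proof.* Abbreviate $\Delta=\Delta z_k$, $r=r_k$, $\lambda=\lambda_{k+1}$, $g=F(z_{k+1})$ and $t=\lambda\rho r\in[\frac1{15},\frac1{13}]$. Then

$$\Delta+\lambda g=(1-6t)\Delta+6\lambda\rho\big(r\Delta-B(\Delta)\big)+\lambda\big(g+6\rho B(\Delta)\big).$$

If a block of $\Delta$ has norm $a$, the corresponding block of $r\Delta-B(\Delta)$ has norm $a(r-a)\le r^2/4$. Hence $6\|r\Delta-B(\Delta)\|\le\frac{6\sqrt2}{4}r^2\le\frac52r^2$. The triangle inequality and Eq. (3.2) give

$$\|\Delta+\lambda g\|\le(1-6t)r+\tfrac52tr+tr=\big(1-\tfrac52t\big)r\le\tfrac56r .$$

Since $\hat z_{k+1}=\hat z_k-\lambda g$ and $\hat z_k=z_{k+1}-\Delta$, expanding the squares gives

$$\|\hat z_k-z\|^2-\|\hat z_{k+1}-z\|^2=2\lambda(z_{k+1}-z)^\top g+r^2-\|\Delta+\lambda g\|^2 .$$

Now apply Lemma 2.4(a) and $1-(\frac56)^2\ge\frac14$. $\square$

**Proof of Theorem 3.1.** Fix $z$, and put $D=\|z_0-z\|$ and $G=G(\bar z_T;z)$. For Eq. (3.3) we may assume $G>0$. Jensen's inequality gives $\sum_k\lambda_{k+1}G\le\sum_k\lambda_{k+1}G(z_{k+1};z)$, so summing Eq. (3.4) yields

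$$\sum_{k=0}^{T-1}\Big(2\lambda_{k+1}G+\tfrac14r_k^2\Big)\le D^2 .$$

Some term is at most $D^2/T$. For that $k$ we have $r_k\le2D/\sqrt T$ and $\lambda_{k+1}G\le D^2/(2T)$. Step 3 guarantees $1\le15\rho\,r_k\lambda_{k+1}$, and therefore

$$G\le15\rho\cdot r_k\cdot\lambda_{k+1}G\le15\rho\cdot\frac{2D}{\sqrt T}\cdot\frac{D^2}{2T}=\frac{15\rho D^3}{T^{3/2}} .$$

For boundedness, take $z=z^\star$ in Eq. (3.4). Since $\mathrm{GAP}\ge0$, the distance $\|\hat z_k-z^\star\|$ is nonincreasing and $r_k\le2\|z_0-z^\star\|$. Thus $\|z_{k+1}-z^\star\|\le\|\hat z_k-z^\star\|+r_k\le3\|z_0-z^\star\|$. $\square$

**Remark 3.4 (The revised theorem)** The revision [Lin et al., 2026] replaces $B(\Delta z)$ by $\|\Delta z\|\Delta z$ in the equation defining the step, and allows $t\in[\frac1{33},\frac1{13}]$. With $R=\|z_0-z^\star\|$, its Theorem 3.1 bounds $G(\bar z_T;z)$ by $2112\sqrt3\,\rho R^3/T^{3/2}$ uniformly over $\|x-x^\star\|\le7R$ and $\|y-y^\star\|\le7R$.

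Our proof covers this version too. In Lemma 3.3 the middle term of the decomposition vanishes and the last has norm at most $tr/2$, so $\|\Delta+\lambda g\|\le(1-\frac{11}2t)r\le\frac56r$. Theorem 3.1 then holds with $33$ in place of $15$. For $z$ in the stated set, the point $w=\frac9{10}z^\star+\frac1{10}z$ satisfies $\|z_0-w\|\le2R$. Concavity of $G(\bar z_T;\cdot)$ and $\mathrm{GAP}\ge0$ give

$$G(\bar z_T;z)\le10\,G(\bar z_T;w)\le2640\,\rho R^3/T^{3/2},$$

and $2640<2112\sqrt3$.

## 4 Inexact Algorithm and Convergence Analysis

The spare factor of two in Eq. (3.2) pays for the errors of the inexact method, so Section 3 applies once that inequality is checked.

### 4.1 Algorithmic scheme

Fix $\kappa_H>0$, $0<\kappa_m<\min\{1,\rho/4\}$ and $0<\tau_0<\rho/4$. **Algorithm 2** (Inexact-Newton-MinMax) is Algorithm 1 with Step 2 relaxed: it accepts any symmetric $H_k$ and any $\Delta z_k$ that meet the following two conditions of Lin et al. [2022]. We keep the window $[\frac1{15},\frac1{13}]$ in Step 3, which contains the one they use for this method.

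**Condition 4.1 (Hessian accuracy)** $\ \|(H_k-\nabla^2f(\hat z_k))\Delta z_k\|\le\tau_kr_k$ and $\|H_k\|\le\kappa_H$.

**Condition 4.2 (Subproblem accuracy)** $\ \|\nabla m_k(\Delta z_k)\|\le\kappa_m\min\{r_k^2,\ \|\nabla f(\hat z_k)\|\}$.

As before, $r_k=0$ forces $\nabla f(\hat z_k)=0$, and the run stops at a saddle point.

### 4.2 Convergence analysis

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and suppose that at every iteration*

$$0<\tau_k\le\min\Big\{\tau_0,\ \frac{\rho(1-\kappa_m)}{4(\kappa_H+6\rho)}\|\nabla f(\hat z_k)\|\Big\}.\tag{4.1}$$

*Then all conclusions of Theorem 3.1 hold for Algorithm 2, with the same constants.*

**Remark 4.2** *This contains Theorem 4.1 of Lin et al. [2022], whose proof states the constant $15\sqrt5$. The case distinction on $r_k$ below is theirs. The theorem is deterministic, so it also applies to subsampled Hessians on the event that the accuracy conditions hold throughout the run. We do not revisit their sample-size estimates for that event.*

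**Proof of Theorem 4.1.** We first show that $\tau_k\le\rho r_k/4$. If $r_k\ge1$, this follows from $\tau_k\le\tau_0<\rho/4$. If $r_k<1$, then Eq. (3.1), the two conditions and $\|B(\Delta z_k)\|\le r_k^2\le r_k$ give

$$\|\nabla f(\hat z_k)\|\le\kappa_m\|\nabla f(\hat z_k)\|+(\kappa_H+6\rho)r_k ,$$

and the claim follows from Eq. (4.1).

Next, Eq. (3.1) shows that

$$\begin{aligned}F(z_{k+1})+6\rho B(\Delta z_k)={}&\big[F(z_{k+1})-F(\hat z_k)-J\nabla^2f(\hat z_k)\Delta z_k\big]\\&+J\big(\nabla^2f(\hat z_k)-H_k\big)\Delta z_k+J\nabla m_k(\Delta z_k).\end{aligned}$$

The three terms have norms at most $\frac\rho2r_k^2$, $\ \tau_kr_k\le\frac\rho4r_k^2$ and $\kappa_mr_k^2\le\frac\rho4r_k^2$. This proves Eq. (3.2), so Lemma 3.3 and the proof of Theorem 3.1 apply word for word. $\square$

## 5 Conclusions

For convex-concave problems with a Lipschitz Hessian and a saddle point, the guarantees of exact and inexact Newton-MinMax follow from one descent inequality, Jensen's inequality, and the fact that the smallest of $T$ numbers is at most their average. The last step does not depend on the step-size rule being a power law. If a method satisfies Eq. (3.4) with positive step sizes, and $\lambda_{k+1}\,\omega(r_k)\ge1$ for a nondecreasing function $\omega\ge0$, the same lines give $G(\bar z_T;z)\le\frac{D^2}{2T}\,\omega\big(2D/\sqrt T\big)$ with $D=\|z_0-z\|$. It would be interesting to know whether the analysis of accelerated large-step methods can be shortened in a similar way.
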